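\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\E}{\mathbb{E}}

\title{On the Largest Nearly Metric Subsets under the\\ Bhattacharyya and Kullback-Leibler Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bhattacharya, Kar and Pal found triples of histograms on which the
Bhattacharyya distance and the Kullback-Leibler divergence are far from every
metric. We ask how much of an $n$-point dataset must be discarded to remove
all such obstructions. For the Bhattacharyya distance, suppose that every bin
has at least $e^{-L}$ times the uniform mass, the number of bins being
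arbitrary. In the worst case, the largest subset that embeds into a metric
space with distortion $D$ has a size whose exponent in $n$ is a staircase. For
each fixed integer $k\ge2$, the exponent tends to $1/k$ throughout the range
$L^{1/k}\ll D\ll L^{1/(k-1)}$. At a large constant distortion it is
$\Theta(1/\ln L)$. For the Kullback-Leibler divergence, suppose that all
likelihood ratios are at most $e^L$ and allow the target metric to be
asymmetric. For $128\le D\le L$ we show that the exponent is $D/L$, up to a
factor $O(\ln L)$ in either direction. Thus under both measures a subset of
polynomial size always embeds with constant distortion, but the two exponents
depend on $L$ in exponentially different ways.
\end{abstract}

\section{Introduction}
\label{intro}

Many index structures for similarity search rely on the triangle inequality.
Two of the most common ways of comparing histograms, the Bhattacharyya distance
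and the Kullback-Leibler divergence, do not satisfy it. One may try to replace
them by a metric that is correct up to a small factor. Bhattacharya, Kar and
Pal \cite{bkp} showed that this is impossible. For a fixed number of bins, each
of mass at least $\beta$, they gave three histograms that force distortion
$\Omega(\ln\frac1\beta)$ under the first measure, and three that force
distortion $\Omega(\ln\frac1\beta/\ln\ln\frac1\beta)$ under the second.

An obstruction on three points disappears when one of them is deleted. It does
not rule out that most of a large dataset embeds well, or that the dataset
splits into a few parts which can be indexed separately. The strongest form of
such a lower bound would be a dataset in which \emph{every} large subset
contains a bad triple. We study how far the lower bounds of \cite{bkp} can be
pushed in this direction: given $n$ histograms, how large a subset is
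guaranteed to embed with distortion $D$?

When the input is a metric space and the target is a Hilbert space, this is the
metric Ramsey problem of Bourgain, Figiel and Milman \cite{bfm}. Bartal,
Linial, Mendel and Naor \cite{blmn} proved that the answer is a power of $n$
for every $D>2$. For large $D$ the exponent is $1-\Theta(1/D)$
\cite{blmn,mn,nt}. These are the closest earlier results. They apply to
histograms through the Hellinger distance, which is the square of a metric and
approximates both of our measures within a factor $O(L)$, where $L$ is the
logarithmic parameter in the abstract. This gives large subsets once $D$ is a
large multiple of $L$. It gives nothing for $D\ll L$, which is where the
obstructions of \cite{bkp} occur, and we know of no earlier result in that
range. Later work on embedding statistical distances \cite{kpv,akmvv} treats
dimensionality reduction for measures that are already squared Euclidean
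distances.\\

\noindent
\textbf{Our Contributions}: Section~\ref{prelim} defines the exponents
$\theta_{BD}(L,D)$ and $\theta_{KL}(L,D)$ of the largest subset that can be
guaranteed. In Section~\ref{bhat} we consider the Bhattacharyya distance on the
$\alpha$-constrained histograms of \cite{bkp}, with $L=\ln\frac1\alpha\ge1$ and
any number of bins. For every integer $k\ge2$ and $0<\epsilon<\frac12$ we prove
\[
\theta_{BD}\le\frac1k\quad\mbox{if } D\le\tfrac15L^{1/(k-1)},
\qquad\qquad
\theta_{BD}\ge\frac{1-2\epsilon}{k}\quad\mbox{if } D\ge210\,\epsilon^{-3}L^{1/k}.
\]
The second bound also holds for $k=1$. For large $L$ the exponent therefore
passes through plateaus at $1,\frac12,\frac13,\dots$ as $D$ decreases. For
example, distortion $L/5$ may force us to discard all but $2\sqrt n$ points,
while nearly the same exponent is always attainable with distortion
$O(\sqrt L)$.

In Section~\ref{kl} we consider the Kullback-Leibler divergence on sets with
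likelihood ratios at most $e^L$. Its asymmetry can spoil every pair of points,
so we allow asymmetric targets. For $128\le D\le L$ we prove
\[
\Omega\left(\frac{D}{L\ln L}\right)\le\theta_{KL}\le O\left(\frac{D\ln L}{L}\right).
\]
The same bounds hold for embedding the symmetrized divergence into ordinary
metric spaces. Section~\ref{conclude} lists what remains open.

\section{Preliminaries}
\label{prelim}

A histogram is a probability vector $P=(p_1,\dots,p_d)$. We write
\[
BC(P,Q)=\sum_i\sqrt{p_iq_i},\qquad BD(P,Q)=-\ln BC(P,Q),\qquad
KL(P,Q)=\sum_ip_i\ln\frac{p_i}{q_i}.
\]
The Hellinger distance is $H(P,Q)=1-BC(P,Q)=\frac12\|\sqrt P-\sqrt Q\|^2$, so
$\sqrt H$ is a metric. Since $\frac{x}{1+x}\le1-e^{-x}\le x$ for $x\ge0$,
\begin{equation}
\label{bdh}
\frac{BD(P,Q)}{1+BD(P,Q)}\le H(P,Q)\le BD(P,Q).
\end{equation}
Jensen's inequality gives $KL\ge2BD\ge2H$.

\begin{definition}[Constrained and Bounded Sets]
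A histogram with $d$ bins is \emph{$\alpha$-constrained} if $p_i\ge\alpha/d$
for all $i$. A set $X$ of histograms is \emph{$L$-bounded} if $p_i\le e^Lq_i$
for all $P,Q\in X$ and all $i$.
\end{definition}

The first notion is from \cite{bkp}. Two $\alpha$-constrained histograms
satisfy $BD\le\ln\frac1\alpha$. For the Kullback-Leibler divergence,
\cite{bkp} assume that every bin has mass at least $\beta$. Such histograms
form an $L$-bounded set with $L=\ln\frac1\beta$.

\begin{definition}[Targets and Distortion]
A \emph{quasi-metric} is a function $\rho(x,y)\ge0$ that vanishes exactly when
$x=y$ and satisfies $\rho(x,z)\le\rho(x,y)+\rho(y,z)$. It is a
\emph{quasi-ultrametric} if the sum can be replaced by the maximum. Metrics and
ultrametrics are the symmetric cases. A set $S$ with a distance measure $F$
\emph{embeds with distortion $D$} into one of these classes if some $\rho$ in
the class satisfies $\rho\le F\le D\rho$ on $S\times S$.
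\end{definition}

The relaxed triangle inequality technique of \cite{bkp} is the remark that any
such embedding implies
\begin{equation}
\label{rti}
F(x,z)\le D\,\bigl(F(x,y)+F(y,z)\bigr)\qquad\mbox{for all }x,y,z\in S.
\end{equation}

\begin{definition}[Subset Exponents]
Let $f(n)$ be the largest integer such that every set of $n$
$e^{-L}$-constrained histograms, with any number of bins, has a subset of size
$f(n)$ that embeds under $BD$ into a metric with distortion $D$. Put
\[
\theta_{BD}(L,D)=\liminf_{n\to\infty}\frac{\ln f(n)}{\ln n}.
\]
Define $\theta_{KL}(L,D)$ in the same way, using $L$-bounded sets, the measure
$KL$ and quasi-metric targets.
\end{definition}

We use two known theorems. The first is due to Mendel and Naor, with the
constant obtained by Naor and Tao.

\begin{theorem}[\cite{mn,nt}]
\label{ramsey}
For $0<\epsilon<1$, every $n$-point metric space has a subset of size at least
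$n^{1-\epsilon}$ that embeds into an ultrametric with distortion $2e/\epsilon$.
\end{theorem}

The square of an ultrametric is an ultrametric. Hence the same statement holds
for histograms under $H$, with distortion $(2e/\epsilon)^2\le30/\epsilon^2$.

\begin{theorem}[Csisz\'ar \cite{csiszar}]
\label{projection}
Let $\mathcal C$ be a nonempty closed convex set of histograms and let $Z$ be a
histogram with positive entries. If $Z^*$ minimizes $KL(\cdot,Z)$ over
$\mathcal C$, then $KL(P,Z^*)\le KL(P,Z)$ for all $P\in\mathcal C$.
\end{theorem}

We also need a standard variant of Erd\H{o}s's random graph argument
\cite{erdos}. Call three distinct vertices $a,b,c$ an \emph{open triple} if
$ab$ and $bc$ are edges and $ac$ is not.

\begin{lemma}
\label{graph}
For every $m$ there is a graph on $m$ vertices in which every set of more than
$2\log_2m+4$ vertices contains an open triple.
\end{lemma}
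\begin{proof}
A graph with no open triple is a disjoint union of cliques, and there are at
most $s^s$ such graphs on $s$ labelled vertices. In a uniformly random graph,
the expected number of $s$-sets with no open triple is thus at most
$\binom ms s^s2^{-s(s-1)/2}\le(em2^{-(s-1)/2})^s$. This is less than $1$ when
$s>2\log_2m+4$.
\end{proof}

\section{The Bhattacharyya Distance}
\label{bhat}

Throughout this section $\alpha=e^{-L}$ with $L\ge1$. Our examples are made
$\alpha$-constrained by \emph{padding}. Start with finitely many nonnegative
vectors $\mu_a$, each of total mass $1-\alpha$. Append empty bins until there
are $d$ bins, and add $\alpha/d$ to every bin. The resulting histograms $P_a$
are $\alpha$-constrained, and
\begin{equation}
\label{padding}
BC(P_a,P_b)\longrightarrow\alpha+\sum_i\sqrt{\mu_a(i)\mu_b(i)}
\qquad\mbox{as }d\to\infty.
\end{equation}
By the Cauchy-Schwarz inequality, $BC(P_a,P_b)$ is never below this limit.

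We first note what happens if no point may be discarded.

\begin{observation}
\label{whole}
For $n\ge3$, the worst-case distortion needed to embed $n$ $\alpha$-constrained
histograms under $BD$ into a metric lies between $(n-1)L/3$ and $(n-1)(L+1)$.
\end{observation}
\begin{proof}
Along a path of at most $n-1$ steps, the value of $H$ between the endpoints is
at most $n-1$ times the sum of its values on the steps. By (\ref{bdh}), the
shortest path metric of $BD$ gives the upper bound. For the lower bound, pad the
vectors $(1-\alpha)(\cos^2j\phi,\sin^2j\phi)$, where $0\le j\le n-1$ and
$\phi=\frac{\pi}{2(n-1)}$. Consecutive points are at distance at most
$-\ln\cos\phi\le\phi^2$. The endpoints are at distance at least $0.9L$ once $d$
is large in terms of $\alpha$. The distortion is therefore at least
$0.9L/((n-1)\phi^2)\ge(n-1)L/3$.
\end{proof}

In \cite{bkp}, $H$ is treated as a metric, which would give an upper bound
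independent of $n$. Observation~\ref{whole} shows that no such bound exists.

\subsection{Point Sets with No Large Nearly Metric Subset}

We construct histograms indexed by words, with the Bhattacharyya distance
growing geometrically in the Hamming distance. The approximate inequality
(\ref{rti}) then forces an exact inequality for the Hamming distance, to which
linear algebra applies. Write $\Delta$ for the Hamming distance on $[N]^k$. The
next lemma is a form of the fact that a Euclidean ultrametric is affinely
independent \cite{lemin}.

\begin{lemma}
\label{rank}
If $\Delta$ is an ultrametric on $S\subseteq[N]^k$, then $|S|\le kN$.
\end{lemma}
\begin{proof}
Consider the $S\times S$ matrix with entries
\[
k-\Delta(a,b)=\sum_{i=1}^k\mathbf 1[a_i=b_i]=\sum_{j=0}^{k-1}\mathbf 1[\Delta(a,b)\le j].
\]
The first sum shows that its rank is at most $kN$. Each term of the second sum
is the matrix of an equivalence relation and so is positive semidefinite. The
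term $j=0$ is the identity. Hence the matrix has rank $|S|$.
\end{proof}

\begin{theorem}
\label{bd-example}
Let $k\ge2$ and $1\le D\le\frac15L^{1/(k-1)}$. For every $N\ge2$ there are
$n=N^k$ $\alpha$-constrained histograms such that any subset that embeds under
$BD$ into a metric with distortion $D$ has at most $kn^{1/k}$ points.
\end{theorem}
\begin{proof}
Let $s=\ln(2k)$ and $M=(L/s)^{1/(k-1)}$. Since $s\le1.4^{k-1}$, we have
$M\ge3D$. Put
\[
u_j=\exp(-sM^{j-1})\quad(1\le j\le k),\qquad u_0=1-\sum_{j=1}^k\binom kju_j.
\]
Then $u_k=\alpha$, $u_1=\frac1{2k}$, and $u_{j+1}\le\frac{u_j}{2k}$ for
$1\le j<k$. In particular $u_0>0$.

Take one bin for each pair $(T,w)$, where $T\subseteq[k]$ is nonempty and
$w\in[N]^T$. For $a\in[N]^k$, let $\mu_a$ give mass $u_{k-|T|}$ to the bin
$(T,a|_T)$ for each nonempty $T$. Its total mass is $1-\alpha$. Let $P_a$ be
the padded histogram.

Suppose $\Delta(a,b)=t\ge1$. The vectors $\mu_a$ and $\mu_b$ share a bin for
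$T$ exactly when $T$ avoids the $t$ positions where $a$ and $b$ differ. So the
limit in (\ref{padding}) equals
\[
\sum_{j=t}^k\binom{k-t}{j-t}u_j,
\]
where the term $j=k$ comes from the padding. This is at least $u_t$, and at most
$u_t\sum_{j=t}^k2^{t-j}<2u_t$. For large $d$, all pairs therefore satisfy
\[
sM^{\Delta(a,b)-1}-\ln2\le BD(P_a,P_b)\le sM^{\Delta(a,b)-1}.
\]
Now let $a,b,c$ be distinct words with
$\Delta(a,c)>t=\max\{\Delta(a,b),\Delta(b,c)\}$. Then
\[
BD(P_a,P_c)\ge3DsM^{t-1}-\ln2>2DsM^{t-1}\ge D\bigl(BD(P_a,P_b)+BD(P_b,P_c)\bigr),
\]
which violates (\ref{rti}). Hence $\Delta$ is an ultrametric on every
embeddable subset, and Lemma~\ref{rank} applies.
\end{proof}

Datasets of size up to a power of $1/\alpha$ can be worse still.

\begin{theorem}
\label{bd-small}
If $D\ge1$ and $2\le n<e^{L/(2D)}$, there are $n$ $\alpha$-constrained
histograms such that any subset that embeds under $BD$ into a metric with
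distortion $D$ has at most $2\log_2n+4$ points.
\end{theorem}
\begin{proof}
Take the graph of Lemma~\ref{graph} on $n$ vertices, with a bin for each vertex
and each edge. Let $\mu_a$ give mass $(1-\alpha)/n$ to each edge at $a$, and the
rest of its mass $1-\alpha$ to $a$ itself. After padding, adjacent vertices are
at distance at most $\ln n$. For large $d$, nonadjacent vertices are at distance
more than $2D\ln n$. Every open triple thus violates (\ref{rti}).
\end{proof}

\subsection{The Sampling Technique}

In a metric space, a ball of radius $r$ has diameter at most $2r$. Under $BD$, a
ball of radius $1$ can have diameter close to $L$. We show that a ball
nevertheless has a large subset of small diameter. The proof is a weighted form
of dependent random choice (see \cite{fs}).

\begin{lemma}
\label{drc}
Let $r>0$ and $0<\epsilon<1$. Let $S$ be a set of $m$ histograms, and suppose
that some histogram $O$ satisfies $BD(P,O)\le r$ for all $P\in S$. Then $S$ has
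a subset of size at least $2^{-7}e^{-2r}m^{1-\epsilon}$ in which all
Bhattacharyya distances are at most $6r/\epsilon$.
\end{lemma}
\begin{proof}
Let $t=\lceil\epsilon\ln(16m)/(2r)\rceil$ and $a=e^{-rt}$, so that
\[
a^{2/\epsilon}\le\frac1{16m},\qquad a^2\ge e^{-2r}(16m)^{-\epsilon}.
\]
Draw bins $i_1,\dots,i_t$ independently from $O$, and put
$W_P=\prod_{l=1}^t\sqrt{p_{i_l}/o_{i_l}}$. Then
\[
\E W_P=BC(P,O)^t\ge a,\qquad \E[W_PW_Q]\le BC(P,Q)^t,\qquad \E W_P^2\le1.
\]
Select $P$ if $W_P\ge a/2$. The Cauchy-Schwarz inequality gives
$a\le a/2+\Pr[W_P\ge a/2]^{1/2}$, so each point is selected with probability at
least $a^2/4$.

Call a pair far if its distance exceeds $6r/\epsilon$, which is at least
$(4+2/\epsilon)r$. By Markov's inequality, both points of a far pair are
selected with probability at most $4a^{-2}a^{4+2/\epsilon}\le a^2/(4m)$. Delete
one point from every selected far pair. The expected number of points left is
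at least
\[
\frac{ma^2}{4}-\frac{m^2}{2}\cdot\frac{a^2}{4m}=\frac{ma^2}{8}\ge2^{-7}e^{-2r}m^{1-\epsilon}.
\qedhere
\]
\end{proof}

\subsection{A Metric Embedding for a Large Subset}

\begin{theorem}
\label{bd-embed}
Let $k\ge1$ be an integer and $0<\epsilon<\frac12$. Let $X$ be a set of $n$
histograms with all Bhattacharyya distances at most $L$. Then $X$ has a subset
of size at least
\[
c\,n^{(1-2\epsilon)/k},\qquad\mbox{where } c=2^{-7}\exp(-2L^{1-1/k}),
\]
that embeds under $BD$ into an ultrametric with distortion
$210\,\epsilon^{-3}L^{1/k}$.
\end{theorem}
\begin{proof}
For $1\le j\le k$, let $r_j=L^{j/k}$ and
$b_j=\max_{O\in X}|\{P\in X:BD(P,O)\le r_j\}|$. Put $b_0=1$. Since $b_k=n$,
some $j$ has $b_j/b_{j-1}\ge n^{1/k}$. Fix a ball of radius $r_j$ with $b_j$
points.

If $j=1$, let $S$ be this ball. If $j\ge2$, build $S$ by repeatedly choosing a
point of the ball and removing the at most $b_{j-1}$ points within distance
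$r_{j-1}$ of it. In both cases $|S|\ge n^{1/k}$.

There is a subset $S'\subseteq S$ of size at least $cn^{(1-\epsilon)/k}$ and
diameter at most $6r_j/\epsilon$. For $j=k$ we take $S'=S$. For $j<k$ we use
Lemma~\ref{drc} and $r_j\le L^{1-1/k}$.

If $j\ge2$, all distances in $S'$ lie between $r_{j-1}$ and $6r_j/\epsilon$. So
$S'$ embeds into an equilateral space with distortion $6L^{1/k}/\epsilon$. If
$j=1$, then (\ref{bdh}) gives $H\le BD\le(7L^{1/k}/\epsilon)H$ on $S'$.
Theorem~\ref{ramsey} gives a subset of size at least
$|S'|^{1-\epsilon}\ge cn^{(1-2\epsilon)/k}$ on which $H$ embeds into an
ultrametric with distortion $30/\epsilon^2$. The two distortions multiply to
the stated bound.
\end{proof}

For fixed $k\ge2$ and $\epsilon$, Theorem~\ref{bd-small} shows that a prefactor
of the form $\exp(-\Omega(L^{1-1/k}))$ cannot be avoided. Together,
Theorems~\ref{bd-example} and~\ref{bd-embed} give the staircase.

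\begin{corollary}
\label{staircase}
If $\gamma>0$ and $1/\gamma$ is not an integer, then
\[
\lim_{L\to\infty}\theta_{BD}(L,L^\gamma)=\frac{1}{\lceil1/\gamma\rceil}.
\]
Moreover, $\theta_{BD}(L,D)=\Theta(\ln D/\ln L)$ uniformly for $10^5\le D\le L$.
\end{corollary}
\begin{proof}
Let $k=\lceil1/\gamma\rceil$. Since $\gamma>1/k$, Theorem~\ref{bd-embed} applies
for any fixed $\epsilon$ and large $L$. If $k\ge2$, then $\gamma<1/(k-1)$ and
Theorem~\ref{bd-example} applies for large $L$. The bound $\theta_{BD}\le1/k$ is
trivial for $k=1$. For the second statement, use
$k=1+\lfloor\ln L/\ln(5D)\rfloor$ in the upper bound, and use
$\epsilon=\frac14$ and $k=\lceil\ln L/\ln(D/13440)\rceil$ in the lower bound.
\end{proof}

\section{The Kullback-Leibler Divergence}
\label{kl}

Two obstructions for this measure are identified in \cite{bkp}: asymmetry and
the failure of the triangle inequality. We spread each of them over a whole
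dataset, and then prove an embedding theorem that nearly matches the second.

\subsection{Point Sets with No Large Nearly Metric Subset}

\begin{observation}
\label{asym}
For $L\ge5$ and every $n$, there is an $L$-bounded set of $n$ histograms of
which no two embed under $KL$ into a metric with distortion $L/2$.
\end{observation}
\begin{proof}
Let $U=(\frac12,\frac12)$ and $V=(1-e^{-L},e^{-L})$. Then
$KL(U,V)\ge L/2-\ln2$ and $KL(V,U)\le\ln2$, so their ratio exceeds $L/2$. For
$1\le a\le n$, let $P_a$ consist of $a$ blocks equal to $V/n$ followed by $n-a$
blocks equal to $U/n$. For $a<b$, the quotient $KL(P_a,P_b)/KL(P_b,P_a)$ equals
the same ratio.
\end{proof}

This is why $\theta_{KL}$ is defined with quasi-metric targets. The next
construction encodes a graph in the divergence and then iterates it, in the
manner of the metric composition of \cite{blmn}.

\begin{theorem}
\label{kl-example}
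Let $L\ge100$ and $1\le D\le L/(24\ln L)$, and put $m=\lceil e^{L/(24D)}\rceil$.
For every $t\ge1$ there is an $L$-bounded set of $n=m^t$ histograms such that
any subset that embeds under $KL$ into a quasi-metric with distortion $D$ has at
most $n^{24D\ln L/L}$ points. For $t=1$, every bin has mass at least $e^{-L}$.
\end{theorem}
\begin{proof}
Let $x=L/(24D)\ge\ln L>4$ and $r=\ln(mL)\le2x+1$. Then $r+2<4x$, that is,
$2D(r+2)<L/3$. Take the graph of Lemma~\ref{graph} on $[m]$. Define $Q_a$ on
$[m]$ by giving mass $e^{-r}$ to each neighbour of $a$, mass $e^{-L}$ to each
other vertex different from $a$, and the remaining mass to $a$. The mass outside
$a$ is at most $1/L$. All likelihood ratios are at most $e^L$, so all
divergences are at most $L$.

If $ab$ is an edge, then $KL(Q_a,Q_b)\le r+1$, since the bin $a$ contributes at
most $r$ and the others at most $1$ in total. If $a\ne b$ are nonadjacent,
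merging all bins other than $a$ gives $KL(Q_a,Q_b)\ge L/2-\ln2\ge L/3$.

Choose weights $w_l$ proportional to $(2L)^{-l}$, for $1\le l\le t$, with sum
$1$. For a word $a\in[m]^t$, let $P_a$ be the concatenation of the blocks
$w_lQ_{a_l}$. These histograms form an $L$-bounded set. If $a$ and $b$ first
differ at position $l$, then
\[
w_l\,KL(Q_{a_l},Q_{b_l})\le KL(P_a,P_b)\le w_l\bigl(KL(Q_{a_l},Q_{b_l})+1\bigr).
\]
Suppose three words share a prefix and their next letters form an open triple.
Since $2D(r+2)<L/3$, they violate (\ref{rti}). So in an embeddable subset, each
prefix is followed by at most $2\log_2m+4\le L$ different letters. The subset
has at most $L^t=n^{\ln L/\ln m}\le n^{24D\ln L/L}$ points.
\end{proof}

\subsection{The Radius Reduction Technique}

Fix a finite $L$-bounded set $X$, and remove the bins that are empty in all of
its members. Write $\Lambda=L+2$ and $h(P,Q)=\|\sqrt P-\sqrt Q\|^2=2H(P,Q)$. The
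divergence is much more stable in its first argument than in its second. The
following lemma quantifies this. Its last inequality is a well known
comparison (see, e.g., \cite{bm}).

\begin{lemma}
\label{lipschitz}
For $P,P',Q,Q'\in X$,
\begin{align*}
\bigl|\sqrt{KL(P',Q)}-\sqrt{KL(P,Q)}\bigr|&\le\sqrt{\Lambda\,h(P,P')},\\
\bigl|\sqrt{KL(P,Q')}-\sqrt{KL(P,Q)}\bigr|&\le\sqrt{e^\Lambda\,h(Q,Q')}.
\end{align*}
In particular, $h\le KL\le\Lambda h$ on $X$.
\end{lemma}
\begin{proof}
Suppose that, on an interval containing $1$, a function $\phi$ satisfies
$\phi(1)=0$ and $\phi''\le2M$, and that $\phi'(x)$ has the sign of $x-1$. Then
$\phi'(x)^2=\int_1^x2\phi'\phi''\le4M\phi(x)$, so $\sqrt\phi$ is
$\sqrt M$-Lipschitz there. This applies to $\phi_1(x)=2x^2\ln x-x^2+1$ on
$(0,e^{L/2}]$ with $M=\Lambda$. It also applies to $\phi_2(x)=x^2-1-2\ln x$ on
$[e^{-L/2},\infty)$ with $M=1+e^L\le e^\Lambda$. Now
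\[
KL(P,Q)=\sum_iq_i\,\phi_1\bigl(\sqrt{p_i/q_i}\bigr)=\sum_ip_i\,\phi_2\bigl(\sqrt{q_i/p_i}\bigr),
\]
and both estimates follow from the triangle inequality for the Euclidean norm.
Taking $P'=Q$ gives $KL\le\Lambda h$.
\end{proof}

\begin{definition}[Radius]
For nonempty $A\subseteq X$, let $\rad(A)=\min_Z\max_{P\in A}KL(P,Z)$, where $Z$
ranges over the convex hull of $X$. Put $\rad(\emptyset)=0$.
\end{definition}

By Theorem~\ref{projection}, any histogram with positive entries can serve as a
center when bounding $\rad(A)$ from above. We now show that the divergence to a
given point is roughly constant on $A$, apart from two sets of smaller radius.
The new centers come from the exponential update used in online learning
\cite{kw}.

\begin{lemma}
\label{reduce}
Let $4\le G\le\Lambda$, let $A\subseteq X$ be nonempty and let $Q\in X$. There
is a number $u\ge0$ such that each of the two \emph{exceptional sets}
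\[
\{P\in A:KL(P,Q)<u\},\qquad\{P\in A:KL(P,Q)>4Gu\}
\]
has radius at most $\left(1-\frac{G}{8\Lambda}\right)\rad(A)$.
\end{lemma}
\begin{proof}
Let $Z$ attain $R=\rad(A)$, and put $y_i=\ln(z_i/q_i)\in[-L,L]$ and $c=KL(Z,Q)$.
For $y\le L$ we have $y^2\le\Lambda(e^{-y}-1+y)$. For $y\le0$ this follows from
the Taylor series, and for $y\ge0$ from $e^{-y}\ge\frac{2-y}{2+y}$. Hence
$\sum_iz_iy_i^2\le\Lambda c$.

Let $\lambda=\frac1{4\Lambda}$. For $t=\pm\lambda$, let $Z_t$ be the histogram
proportional to $(z_ie^{ty_i})_i$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have
$\ln\sum_iz_ie^{ty_i}\le tc+\lambda c/4$. Also
$\sum_ip_iy_i=KL(P,Q)-KL(P,Z)$. Thus, for $P\in A$,
\begin{equation}
\label{update}
KL(P,Z_t)\le R-t\bigl(KL(P,Q)-KL(P,Z)-c\bigr)+\lambda c/4.
\end{equation}
Set $v=\max\{c,GR\}$ and $u=v/(2G)$. Note that $R\le v/4$ and that
$R-\lambda v/2\le(1-\frac G{8\Lambda})R$.

If $KL(P,Q)>4Gu=2v$, then (\ref{update}) gives
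$KL(P,Z_\lambda)\le R-\lambda(2v-R-5c/4)\le R-\lambda v/2$. This handles the
second set. For the first set, suppose $KL(P,Q)<u$. If $v=c$, then $u\le c/8$
and (\ref{update}) gives
$KL(P,Z_{-\lambda})\le R-\lambda(3c/4-c/8)\le R-\lambda v/2$. If $v=GR$, then
$u=R/2$ and we use $Q$ as the center.
\end{proof}

\subsection{An Embedding for a Large Subset}

\begin{theorem}
\label{kl-embed}
There is an absolute constant $c>0$ such that, for $128\le D\le L$, every
$L$-bounded set of $n$ histograms has a subset of size at least
$n^{cD/(L\ln L)}$ that embeds under $KL$ into a quasi-ultrametric with
distortion $D$.
\end{theorem}

The proof first arranges the points in a tree of well separated scales, as in
\cite{blmn}. Within a scale, the radius plays the role that a rank plays in
Ramsey theorems for stable graphs \cite{ms,cs}: it can drop only a bounded
number of times. Separating consecutive scales by a factor $e^L$ would make
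both arguments of $KL$ stable, but would cost almost another factor $L$ in the
exponent. We therefore separate them only by a power of $L$. We can then replace
a first argument by a representative of its cluster, and we filter the second
arguments one at a time.

\begin{proof}
Put
\[
G=\frac D{32},\qquad T=\left\lceil\frac{56\Lambda\ln\Lambda}{G}\right\rceil,\qquad\theta=\frac1{64T}.
\]
Note that $\Lambda\ge128$ and $2^T\ge2\Lambda$. Call a set \emph{good} if it
embeds into a quasi-ultrametric with distortion $D$. We find a good subset of
size at least $n^{\theta/4}$, which proves the theorem.

\medskip\noindent
\emph{Step 1: separating the scales.} By Theorem~\ref{ramsey} with
$\epsilon=\frac12$, some subset of size at least $\sqrt n$ carries an
ultrametric $\tau$ with $h\le\tau\le120h\le\Lambda h$. Call a pair even or odd
according to the parity of the integer $i$ with
$\Lambda^{-4(i+1)}<\tau\le\Lambda^{-4i}$. For a subset $Y$, let $f_0(Y)$ and
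$f_1(Y)$ be the largest sizes of subsets of $Y$ with only even pairs and only
odd pairs, respectively.

We have $f_0(Y)f_1(Y)\ge|Y|$, by induction. Indeed, for $|Y|\ge2$, split $Y$ into
the classes $Y_l$ of the relation $\tau<\operatorname{diam}_\tau Y$. All pairs
from different classes have the same parity, say even. Then
$f_0(Y)\ge\sum_lf_0(Y_l)$ and $f_1(Y)\ge\max_lf_1(Y_l)$, which gives the claim.

So there is a set $X'$ of at least $n^{1/4}$ points whose pairs all have one
parity. Let $\delta_j=\delta_0\Lambda^{-8j}$ for $j\in\mathbb Z$, where
$\delta_0$ is $1$ or $\Lambda^{-4}$ according to this parity. Each pair of
distinct points of $X'$ has a \emph{level} $j=\lev(P,Q)$, defined by
$\Lambda^{-4}\delta_j<\tau(P,Q)\le\delta_j$. Put $\lev(P,P)=\infty$. For each
$j$, the relation $\lev\ge j$ is an equivalence relation. If $\lev(P,Q)=j$, then
\begin{equation}
\label{range}
\Lambda^{-5}\delta_j\le h(P,Q)\le KL(P,Q)\le\Lambda h(P,Q)\le\Lambda\delta_j.
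\end{equation}
For such a pair we have the following three facts.
\begin{itemize}
\item[(a)] Any pair of level greater than $j$ has divergence at most
$\Lambda^{-2}KL(P,Q)$.
\item[(b)] If $\lev(P,P')>j$, then $KL(P',Q)$ is within a factor $2$ of
$KL(P,Q)$.
\item[(c)] If $\lev(Q,Q')\ge j+\Lambda$, then $KL(P,Q')$ is within a factor $2$
of $KL(P,Q)$.
\end{itemize}
Facts (a) and (b) follow from Lemma~\ref{lipschitz} and
$\Lambda\delta_{j+1}=\Lambda^{-7}\delta_j\le\Lambda^{-2}KL(P,Q)$. Fact (c)
follows in the same way from $e^\Lambda\Lambda^{-8\Lambda}\le\Lambda^{-7}$.

The range in (\ref{range}) is covered by at most $\Lambda$ intervals of the form
$[x,2x]$. So a function on a finite set with values in this range takes values
in one such interval on at least a $1/\Lambda$ fraction of the set. We call the
passage to this subset \emph{filtering} by the function.

\medskip\noindent
\emph{Step 2: the induction.} We prove by induction on $m=|Y|$ that every
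nonempty $Y\subseteq X'$ has a good subset of size at least $m^\theta$. The case
$m=1$ is trivial, so let $m\ge2$.

Let $B_j$ be the class of $Y$ under $\lev\ge j$ that has more than $m/2$ points.
It exists for all $j$ up to some largest value, and these sets are nested. A
\emph{piece at level $j$} is a class of $B_j$ under $\lev\ge j+1$ that has at
most $m/2$ points. The pieces partition $Y$. All pairs between two given pieces
have the same level, and pairs inside either piece have a greater level.

The pieces other than the largest contain at least $m/2$ points in total. Since
$\sum_{s\ge2}s^{-2}<1$, there is an $s\ge2$ such that the $s$ largest pieces
each have at least $m/(2s^2)\ge m/s^3$ points. We consider only these pieces.
In each piece $C_i$ fix a representative $P_i$.

In Step 3 we choose some number $q$ of the pieces, subsets $C_i'\subseteq C_i$,
and a quasi-ultrametric $\sigma$ on the chosen indices, such that
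\begin{equation}
\label{goal}
\sigma(i,l)\le KL(P,Q)\le D\sigma(i,l)\quad(i\ne l,\ P\in C_i',\ Q\in C_l'),
\qquad\quad\sum_i|C_i'|^\theta\ge m^\theta.
\end{equation}
This suffices. By induction, each $C_i'$ has a good subset of size at least
$|C_i'|^\theta$, with a quasi-ultrametric $\rho_i$. Define $\rho$ on their union
by $\rho_i$ inside each subset and by $\sigma$ between subsets. By (a), all
values of $\rho_i$ are at most $\Lambda^{-2}D\sigma(i,l)\le\sigma(i,l)$ for every
$l\ne i$. This gives $\rho(x,z)\le\max\{\rho(x,y),\rho(y,z)\}$ when $x,z$ lie in
one subset and $y$ in another. In all other cases the inequality is inherited
from $\sigma$ or from some $\rho_i$. Hence the union is good.

\medskip\noindent
\emph{Step 3: choosing the pieces.} Either at least $\sqrt s$ of the pieces are
at one level, or the pieces occupy at least $\sqrt s$ levels. So the following
cases are exhaustive.

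\smallskip\noindent
\emph{Case 1: $s<2^{20T}$.} Take two pieces $C_1,C_2$. Filter $C_1$ by
$KL(P_2,\cdot)$ and $C_2$ by $KL(P_1,\cdot)$. By (b), the divergences from
$C_1'$ to $C_2'$ are within a factor $8$ of each other, and so are those from
$C_2'$ to $C_1'$. Let $\sigma(1,2)$ and $\sigma(2,1)$ be the two minima. Both
sets have at least $m/(\Lambda s^3)\ge2^{-64T}m$ points, so (\ref{goal}) holds.

\smallskip\noindent
\emph{Case 2: $s\ge2^{20T}$ and at least $\sqrt s$ levels occur.} Using one
residue class of levels modulo $\lceil\Lambda\rceil$, choose
$q\ge\sqrt s/\lceil\Lambda\rceil\ge s^{1/4}$ pieces $C_1,\dots,C_q$, at levels
satisfying $j_{i+1}\ge j_i+\Lambda$. For $i<q$, filter $C_i$ by $KL(P_q,\cdot)$,
so that this function lies in $[x_i,2x_i]$ on $C_i'$. Put $C_q'=C_q$.

Let $i<l$, $P\in C_i'$ and $Q\in C_l'$. Then $\lev(P,Q)=j_i$. Both $Q$ and $P_q$
lie in $B_{j_{i+1}}$, so $\lev(Q,P_q)\ge j_i+\Lambda$. By (b) and (c),
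$KL(P,Q)$ is within a factor $4$ of $KL(P_i,P_q)$. By (b), $KL(Q,P)$ lies in
$[x_i/2,4x_i]$. The first part of (\ref{goal}) therefore holds with
\[
\sigma(i,l)=KL(P_i,P_q)/4,\qquad\sigma(l,i)=x_i/2\qquad(i<l).
\]
To check that $\sigma$ is a quasi-ultrametric, take distinct indices $i,l,p$. If
$i$ is the smallest, then $\sigma(i,p)=\sigma(i,l)$. If $p$ is the smallest,
then $\sigma(i,p)=\sigma(l,p)$. If $l$ is the smallest, then
$\sigma(i,p)\le\Lambda^{-2}D\sigma(i,l)\le\sigma(i,l)$ by (a). Finally,
$|C_i'|\ge m/s^4$ and $q\ge s^{4\theta}$, which gives the second part of
(\ref{goal}).

\smallskip\noindent
\emph{Case 3: $s\ge2^{20T}$ and at least $\sqrt s$ pieces are at one level $j$.}
Let $A_0$ be the set of their representatives, and put
$N=|A_0|^{1/T}\ge2^{10}$. By (\ref{range}), $\rad(A_0)\le\Lambda\delta_j$. Any
subset of $A_0$ with two points $P,P'$ has radius at least
$\Lambda^{-5}\delta_j/4$, because $h(P,P')\le2KL(P,Z)+2KL(P',Z)$ for every $Z$.

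Start with $A=A_0$. As long as some $Q\in Y$ has an exceptional set in $A$, in
the sense of Lemma~\ref{reduce}, with more than $|A|/N$ points, replace $A$ by
that set. After $T$ replacements we would have $|A|>1$ and
\[
\rad(A)\le e^{-TG/(8\Lambda)}\Lambda\delta_j\le\Lambda^{-6}\delta_j,
\]
which is impossible. So the process stops earlier, at a set $A$ with $|A|\ge N$.
Every $Q\in Y$ now has at most $2|A|/N$ exceptional points in $A$.

Choose a uniformly random subset of $A$ of size $q_0=\lfloor N/8\rfloor$,
together with the corresponding pieces. Call a point $Q$ of a chosen piece
\emph{spoiled} if the representative of some other chosen piece is exceptional
for $Q$. Given that its piece is chosen, $Q$ is spoiled with probability at most
\[
\frac{2|A|}{N}\cdot\frac{q_0-1}{|A|-1}\le\frac{2q_0}N\le\frac14.
\]
Hence, for some choice, the spoiled fractions of the chosen pieces sum to at
most $q_0/4$. Keep the chosen pieces in which at most half of the points are
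spoiled, and delete their spoiled points. The number of pieces kept is
\[
q\ge q_0/2\ge N/32\ge\sqrt N\ge s^{1/(4T)}\ge s^{4\theta}.
\]
For a remaining point $Q\in C_l$, let $g(Q)$ be the minimum of $KL(P_i,Q)$ over
the kept indices $i\ne l$. As $Q$ is not spoiled, all these divergences lie in
$[g(Q),4Gg(Q)]$. Filter the remaining points of $C_l$ by $g$, so that $g$ lies
in $[x_l,2x_l]$ on $C_l'$. By (b),
\[
x_l/2\le KL(P,Q)\le16Gx_l=Dx_l/2\qquad(i\ne l,\ P\in C_i',\ Q\in C_l').
\]
Put $\sigma(i,l)=x_l/2$ for $i\ne l$. This depends only on the second index, so
it is a quasi-ultrametric. Since $|C_l'|\ge m/(2\Lambda s^3)\ge m/s^4$, both
parts of (\ref{goal}) hold.
\end{proof}

\begin{corollary}
\label{kl-exponent}
For $128\le D\le L$ and the constant $c$ of Theorem~\ref{kl-embed},
\[
\frac{cD}{L\ln L}\le\theta_{KL}(L,D)\le\frac{24D\ln L}{L}.
\]
The same bounds hold for the symmetrized divergence $KL(P,Q)+KL(Q,P)$ with
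metric targets.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{kl-example} and~\ref{kl-embed}. The upper bound is trivial
if $D>L/(24\ln L)$. For the symmetrized divergence, the lower bound follows by
using the metric $\rho(P,Q)+\rho(Q,P)$. The upper bound follows because the
estimates in the proof of Theorem~\ref{kl-example} hold for both orders of each
pair.
\end{proof}

\noindent
\textbf{Interpreting the Bounds}: In an $L$-bounded set all Bhattacharyya
distances are at most $L/2$, so Theorem~\ref{bd-embed} applies to it too. The
two measures can thus be compared on the same data. At a large constant
distortion and for large $n$, one can always keep $n^{\Omega(1/\ln L)}$ points
under the Bhattacharyya distance. Under the Kullback-Leibler divergence one can
sometimes keep only $n^{O(\ln L/L)}$ points, even after symmetrizing it. The
three-point bounds of \cite{bkp}, of orders $L$ and $L/\ln L$, do not reveal
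this difference.

\section{Conclusions}
\label{conclude}

The obstructions found in \cite{bkp} can be made to appear in every subset whose
size exceeds a small power of $n$. For fixed $L$ and a large enough constant
distortion, that power cannot be made arbitrarily small. For the Bhattacharyya
distance on $\alpha$-constrained histograms, we found the limiting heights $1/k$
of the plateaus of the exponent, and located the transitions at distortions of
order $L^{1/k}$. For the Kullback-Leibler divergence on $L$-bounded sets, we
found the exponent up to logarithmic factors. In both cases the examples use
only violated triangles, and the embeddings need only ultrametric or
quasi-ultrametric targets.

Three questions remain. Our two bounds on $\theta_{KL}$ differ by a factor of
order $\ln^2L$. We have not determined the shape of $\theta_{BD}$ inside a
transition. Finally, our embedding theorems do not cover distortions close to
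$1$.

\begin{thebibliography}{99}

\bibitem{akmvv}
A.~Abdullah, R.~Kumar, A.~McGregor, S.~Vassilvitskii and S.~Venkatasubramanian.
Sketching, embedding, and dimensionality reduction for information spaces.
In \emph{AISTATS}, 2016. arXiv:1503.05225.

\bibitem{blmn}
Y.~Bartal, N.~Linial, M.~Mendel and A.~Naor.
On metric Ramsey-type phenomena. \emph{Ann. of Math.} 162, 2005.

\bibitem{bkp}
A.~Bhattacharya, P.~Kar and M.~Pal.
On low distortion embeddings of statistical distance measures into low
dimensional spaces. arXiv:0909.3169. Short version in \emph{DEXA}, 2009.

\bibitem{bm}
L.~Birg\'e and P.~Massart.
Minimum contrast estimators on sieves: exponential bounds and rates of
convergence. \emph{Bernoulli} 4, 1998.

\bibitem{bfm}
J.~Bourgain, T.~Figiel and V.~Milman.
On Hilbertian subsets of finite metric spaces. \emph{Israel J. Math.} 55, 1986.

\bibitem{cs}
A.~Chernikov and S.~Starchenko.
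A note on the Erd\H{o}s-Hajnal property for stable graphs.
\emph{Proc. Amer. Math. Soc.} 146, 2018.

\bibitem{csiszar}
I.~Csisz\'ar.
$I$-divergence geometry of probability distributions and minimization problems.
\emph{Ann. Probab.} 3, 1975.

\bibitem{erdos}
P.~Erd\H{o}s.
Some remarks on the theory of graphs. \emph{Bull. Amer. Math. Soc.} 53, 1947.

\bibitem{fs}
J.~Fox and B.~Sudakov.
Dependent random choice. \emph{Random Structures Algorithms} 38, 2011.

\bibitem{kw}
J.~Kivinen and M.~K.~Warmuth.
Exponentiated gradient versus gradient descent for linear predictors.
\emph{Inform. and Comput.} 132, 1997.

\bibitem{kpv}
R.~J.~Kyng, J.~M.~Phillips and S.~Venkatasubramanian.
Johnson-Lindenstrauss dimensionality reduction on the simplex. Manuscript, 2010.

\bibitem{lemin}
A.~Yu.~Lemin.
Isometric imbedding of isosceles (non-Archimedean) spaces in Euclidean spaces.
\emph{Soviet Math. Dokl.} 32, 1985.

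\bibitem{ms}
M.~Malliaris and S.~Shelah.
Regularity lemmas for stable graphs. \emph{Trans. Amer. Math. Soc.} 366, 2014.

\bibitem{mn}
M.~Mendel and A.~Naor.
Ramsey partitions and proximity data structures. \emph{J. Eur. Math. Soc.} 9,
2007.

\bibitem{nt}
A.~Naor and T.~Tao.
Scale-oblivious metric fragmentation and the nonlinear Dvoretzky theorem.
\emph{Israel J. Math.} 192, 2012.

\end{thebibliography}

\end{document}
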